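# When does training magnify areas near decision boundaries? A proof for binary tanh classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments by Zavatone-Veth, Yang, Rubinfien and Pehlevan suggest that neural network classifiers learn to magnify areas near their decision boundaries. We prove this, in the limit of long training, for binary tanh classifiers of finite depth and width whose layers are all trained by gradient flow on the cross-entropy loss. We need one condition on the trajectory, called *collapse*: every unit of the last hidden layer eventually separates the training classes, with margin bounded away from zero. Under this condition, the volume element induced by that layer, divided by its maximum, equals $(\log t)^{-2r|F_t(x)|+o(1)}$ outside a set of vanishing measure. Here $t$ is the training time and $r$ is the rank of the metric. The normalized output $F_t$ vanishes exactly on the decision boundary and has asymptotic magnitude at least one at the training inputs. All nonzero eigenvalues of the metric share one spatial profile, and the Riemannian volume concentrates where $F_t$ is small. Collapse occurs with high probability from Gaussian initialization with gain above one, for any labels on pairwise non-parallel inputs, if the network is deep enough and its earlier layers are wide enough. The main tool is a Remez inequality for deep tanh networks whose exponent is linear in the weights.

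## 1. Introduction

A hidden layer of a neural network pulls the Euclidean metric back to input space. The volume element of this metric records where the network spends its resolution. Amari and Wu (1999) proposed improving a support vector machine by modifying its kernel so that the volume element is large near the decision boundary. Zavatone-Veth et al. (2023) hypothesized that ordinary training of a neural network does the same thing unprompted. They supported this with experiments and computed the geometry of wide networks at initialization, but left the trained geometry without a theory. Appendix A reviews this and later work.

The hypothesis does not follow from correct classification. A confident classifier needs a steep output across its boundary, but this constrains one direction of one function. The volume element is a determinant involving every direction and every layer. The training loss says nothing directly about most of these directions, and it does not see the boundary at all, since no training point lies there.

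Here we derive the hypothesis from the training dynamics, for binary tanh classifiers under gradient flow. First, in §2, we define collapse and show that it holds exactly when training maximizes the normalized margin of the readout. Then, in §3, we prove our main result: along every collapsing trajectory, the volume element and each nonzero eigenvalue of the metric obey an explicit late-time law that peaks at the decision boundary. The depth, widths, input dimension and data are arbitrary, and the weights of the earlier layers may diverge. Finally, in §4, we show that collapse occurs from standard Gaussian initialization in sufficiently deep and wide networks. It also occurs on an open set of initializations for any architecture whose initial features separate the data.

## 2. Preliminaries

Let $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i=1,\dots,P$, be a training set containing both labels, and let $\phi=\tanh$. We study the classifier
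$$
f(x)=\sum_{j=1}^n a_j\Phi_j(x),\qquad \Phi_j=\phi(h_j),\qquad h_j(x)=w_j\cdot\Psi_\theta(x).
$$
The *backbone* $\Psi_\theta$ is built from units $z_\nu=\phi(\zeta_\nu)$, $\nu=1,\dots,N_0$. Each $\zeta_\nu$ is an affine function of $(x,z_1,\dots,z_{\nu-1})$ whose coefficients are affine in $\theta$. The vector $\Psi_\theta(x)$ is a fixed affine function of $(x,z_1,\dots,z_{N_0})$, and a constant coordinate of it supplies the biases of the $h_j$. This covers fully connected and convolutional layers, identity skip connections, average pooling, frozen parameters, and networks with one hidden layer. On bounded sets, $\Psi_\theta$ is bounded uniformly in $\theta$.

Write $W=(w_1,\dots,w_n)$. All parameters $\omega=(a,W,\theta)$ follow the gradient flow
$$
\frac{d\omega}{dt}=-\nabla\mathcal L,\qquad \mathcal L=\sum_{i=1}^P\ell\big(y_if(x_i)\big),\qquad \ell(u)=\log(1+e^{-u}).
$$
The flow exists for all time, because
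$$
\|\omega(t)-\omega(0)\|^2\le t\,\mathcal L(0). \tag{1}
$$

**Definition 1.** Let $m_{ji}=\operatorname{sgn}(a_j)\,y_ih_j(x_i)$ be the margin of unit $j$ on example $i$. The flow *collapses* if $\liminf_{t\to\infty}\min_{i,j}m_{ji}>0$.

Along such a trajectory we will see that the features of the two classes converge to opposite corners of $[-1,1]^n$. This is the two-class form of neural collapse (Papyan et al., 2020). It can be certified at a single time.

**Lemma 2.** The following are equivalent.

1. The flow collapses.
2. The normalized margin $\min_i y_if(x_i)/\|a\|$ tends to its upper bound $\sqrt n$.
3. At some time, $\mathcal L<\ell(\sqrt{n-1}\,\|a\|)$.

In particular, the collapsing initial conditions form an open set.

We now define the geometry. The last hidden layer induces the metric $g_t=(\partial_x\Phi)^\top\partial_x\Phi$, with eigenvalues $\lambda_1(x)\ge\dots\ge\lambda_d(x)$. Fix a compact convex set $\Omega\subset\mathbb R^d$ containing training inputs of both classes. It may be a segment between two examples, a triangle, or the whole input cube. We write $|E|$ for Lebesgue measure in the affine hull of $\Omega$, normalized so that $|\Omega|=1$. Let $r=r(t)$ be the largest rank of $g_t$ on $\Omega$, and put
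$$
v_t(x)=\sqrt{\lambda_1(x)\cdots\lambda_r(x)},\qquad V_t=\max_\Omega v_t .
$$
If $r=d$, then $v_t=\sqrt{\det g_t}$. If $r<d$, then $v_t$ is the volume element that Zavatone-Veth et al. use for degenerate metrics.

We measure proximity to the decision boundary by the *normalized output*
$$
F_t(x)=\frac{\operatorname{artanh}\big(f(x)/\|a\|_1\big)}{\log\log t}.
$$
It has the sign of $f$, so its zero set is exactly the decision boundary. The relations $\lesssim$ and $\asymp$ hide positive constants that depend on neither $t$ nor $x\in\Omega$.

## 3. Representational geometry of collapsing networks

**Theorem 3 (Magnification law).** Suppose that the flow collapses. Then $\min_i y_iF_t(x_i)\to1$. For every $\varepsilon>0$ there is $c>0$ such that, for all large $t$, the following hold with an exceptional set $B_t\subset\Omega$ of measure $|B_t|\le(\log t)^{-c}$.

**(i) Volume element.** We have
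$$
(\log t)^{-2r|F_t(x)|-\varepsilon}\;\le\;\frac{v_t(x)}{V_t}\;\le\;(\log t)^{-2r|F_t(x)|+\varepsilon}.
$$
The upper bound holds on all of $\Omega$, and the lower bound on $\Omega\setminus B_t$.

**(ii) Spectrum.** There are numbers $\Lambda_1(t),\dots,\Lambda_r(t)>0$, independent of $x$, such that on $\Omega\setminus B_t$,
$$
(\log t)^{-4|F_t(x)|-\varepsilon}\le\frac{\lambda_k(x)}{\Lambda_k(t)}\le(\log t)^{-4|F_t(x)|+\varepsilon},\qquad k=1,\dots,r.
$$

**(iii) Concentration.** For every $\delta>0$,
$$
\frac{\int_{\Omega\cap\{|F_t|\ge\delta\}}v_t}{\int_\Omega v_t}\le(\log t)^{-2r\delta+\varepsilon}.
$$
Every point of the decision boundary in $\Omega$ lies within distance $(\log t)^{-c}$ of a point where $v_t\ge(\log t)^{-\varepsilon}V_t$.

**(iv) Earlier layers.** The volume element of each nonconstant layer of the backbone, defined in the same way, is at least $(\log t)^{-\varepsilon}$ times its own maximum on $\Omega\setminus B_t$.

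Thus $F_t\to0$ at the maximizers of the volume element. The maximum exceeds the value at every training input in $\Omega$ by a factor of at least $(\log t)^{2r-o(1)}$. Each input direction that the layer retains contributes to this exponent, including the directions tangent to the boundary.

If $\theta$ stays bounded, for instance if the backbone is frozen, then the band $\{|F_t|\le\delta\}$ has measure $O(\delta^{c'})$ at late times, for some $c'>0$. In that case the Riemannian volume concentrates on a set of vanishing Euclidean measure.

The proof rests on two facts. The first describes how the layers move relative to one another.

**Proposition 4.** Suppose that the flow collapses, and let $s=\log\log t$. Then
$$
\min_{i,j}m_{ji}=(1+o(1))\,s,\qquad \|W\|=O(s),\qquad \|\theta\|=o(s),
$$
and $\|\operatorname{sgn}(a_j)w_j-\operatorname{sgn}(a_k)w_k\|=O(1)$ for all $j,k$.

The last estimate says that the units of the last hidden layer agree, up to sign and a bounded error, at *every* input in $\Omega$. They therefore saturate together. With $Z=\partial_xh$, this gives
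$$
g_t(x)\asymp(\log t)^{-4|F_t(x)|}\,Z(x)^\top Z(x) \tag{2}
$$
as quadratic forms. Up to bounded distortion, training applies a conformal factor that peaks on the decision boundary, as in the construction of Amari and Wu.

Equation (2) does not yet prove magnification. The metric $Z^\top Z$ is itself being learned. It may be extremely ill-conditioned, and its determinant could be far smaller near the boundary than elsewhere. We have no lower bound on this determinant. The second fact lets us compare its values at different inputs without one.

**Proposition 5 (Remez inequality for deep tanh networks).** Fix a backbone architecture, the set $\Omega$ and a degree. There is a constant $C$ with the following property. For every $\theta$, every real polynomial $G$ of at most that degree in $(x,z_1(x),\dots,z_{N_0}(x))$, and every measurable $E\subset\Omega$ with $|E|>0$,
$$
\max_\Omega|G|\le e^{C(1+\|\theta\|)}\,|E|^{-C}\,\sup_E|G| .
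$$

The constant does not depend on the coefficients of $G$. The exponent is linear in $\|\theta\|$ at every depth, even though the Lipschitz constant of the network can grow like a higher power of $\|\theta\|$. Linear growth cannot be improved, as $G(x)=\phi'(\theta x)$ on $[0,1]$ shows. It is also exactly what we need: since $\|\theta\|=o(\log\log t)$, the prefactor is $(\log t)^{o(1)}$.

We prove Lemma 2 and Proposition 4 in Appendix B, Proposition 5 in Appendix C, and Theorem 3 in Appendix D.

## 4. Collapse during gradient flow training

**Theorem 6.**

**(a) Standard initialization.** Consider a fully connected network with $L$ hidden layers, the first $L-1$ of width $N$ and the last of width $n$. Initialize all weights independently as $\mathcal N(0,\sigma^2/\text{fan-in})$, and all biases at zero. Assume that the inputs are pairwise linearly independent, and that one of the following holds:

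- $\sigma>1$ and $L\ge L_0$, where $L_0$ depends on $\sigma$ and the inputs;
- $L\ge3$ and $\sigma\ge\sigma_0$, where $\sigma_0$ depends on $L$ and the inputs.

Then, for every $n$ and every choice of labels, the flow collapses with probability tending to one as $N\to\infty$.

**(b) Arbitrary architecture and widths.** Suppose that some vector $v$ satisfies $y_i\,v\cdot\Psi_{\theta_0}(x_i)>0$ for all $i$. For all sufficiently large $\alpha$ and any choice of signs, the flow collapses from a neighborhood of the initial condition $a_j=\pm\alpha$, $W=0$, $\theta=\theta_0$.

The proof is in Appendix E. In part (a), large width is used only to reach collapse. Theorem 3 then applies to the finite network for infinite time, with no assumption that it stays near its initialization.

If $n,N\ge d$ in part (a), then almost surely $r=d$ except at isolated times, because $\det g_t(x_i)$ is analytic in $t$ and nonzero at $t=0$. The late-time contrast between the boundary and the training inputs is then at least $(\log t)^{2d-o(1)}$.

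## 5. Discussion

For collapsing binary tanh classifiers, Theorem 3 proves the area-magnification hypothesis and gives its profile and rate. It also accounts, in this setting, for three finer observations of Zavatone-Veth et al. The peak appears along straight interpolations that ignore the data manifold. It follows the network's own boundary, whether or not that boundary is correct. The contrast is strongest in the last hidden layer.

The result has several limitations. It is asymptotic in time, and it concerns relative rather than absolute volumes. Proximity to the boundary is measured by $F_t$. When the backbone diverges, we do not exclude a thick region on which $F_t$ is small.

We do not show that collapse is necessary for magnification, and we say nothing about trajectories that fail to collapse. These include every trajectory of a one-hidden-layer network on data that are not linearly separable. We also do not treat more than two classes, non-saturating activations, a readout bias, discrete step sizes, or curvature. In particular, the ten-class experiments of Zavatone-Veth et al. lie outside our hypotheses.

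## Appendix A. Detailed overview of related works

Amari and Wu (1999) magnify the neighborhoods of support vectors. Williams et al. (2007) instead use a factor that decays with the magnitude of a first-pass classifier's output, which is the closest hand-designed analogue of (2). Nayebi and Ganguli (2017) study the metric induced by the outputs of saturated networks. Bonnasse-Gahot and Nadal (2025) derive expansion near category boundaries from information-theoretic optimality of a noisy code.

Storm et al. (2024) observe ridges of the largest Jacobian singular value along decision boundaries. Panahi et al. (2026) analyze such ridges for population-optimal outputs on Gaussian classes, and give structural conditions under which a ridge appears in a hidden layer. We know of no earlier result that derives the spatial profile of a hidden layer's volume element from end-to-end training dynamics.

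Our dynamical argument builds on the theory of implicit bias (Soudry et al., 2018; Lyu and Li, 2020; Ji and Telgarsky, 2020; Cai et al., 2025). We use the smoothed-margin method of Lyu and Li twice: for the readout, and then for the last hidden layer, which grows on an exponentially smaller scale. Jacot et al. (2024) prove neural collapse for end-to-end training with weight decay, but do not study the metric between training points. Theorem 6(a) uses the decorrelation of inputs in deep random networks (Poole et al., 2016) and the resulting near-diagonal tangent kernel (Xiao et al., 2020).

Proposition 5 is an analogue, for compositions of tanh layers, of the Turán–Nazarov inequality (Nazarov, 1993). Local Remez inequalities from valency bounds, and their propagation along chains of discs, are established techniques (Roytwarf and Yomdin, 1997; Friedland and Yomdin, 2017). So is the use of o-minimality for sigmoid networks (Macintyre and Sontag, 1993). The step we add is that a chain of $O(1+\|\theta\|)$ discs suffices at any fixed depth.

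## Appendix B. Late-time dynamics of gradient flow

### B.1 Monotonicity of the readout margin

Write $u_i=y_if(x_i)$, $H=(W,\theta)$ and $U=\ell^{-1}(\mathcal L)\le\min_iu_i$. Change time by $d\tau=|\ell'(U)|\,dt$. In this appendix a dot denotes $d/d\tau$. Then
$$
\dot\omega=\nabla U=\sum_ip_i\nabla u_i,\qquad p_i=\frac{\ell'(u_i)}{\ell'(U)}>0 .
$$
We have $|\ell'|=1-e^{-\ell}$, and the function $1-e^{-z}$ is subadditive and at most $z$ for $z\ge0$. Hence
$$
1\le\sum_ip_i\le\frac{\mathcal L}{1-e^{-\mathcal L}}\le1+\mathcal L. \tag{B.1}
$$
Once $U>0$, it stays positive, $a\ne0$, and $a\cdot\dot a=\sum_ip_iu_i\ge U$. Thus $\|\dot a\|\ge\frac{d}{d\tau}\|a\|\ge U/\|a\|$. Since $\dot U=\|\dot a\|^2+\|\dot H\|^2$, we obtain
$$
\frac{d}{d\tau}\log\frac U{\|a\|}\ge\frac{\|\dot H\|^2}{U}. \tag{B.2}
$$

### B.2 Proof of Proposition 4

Under collapse, the signs of the $a_j$ are eventually constant. The map $(a_j,w_j)\mapsto(-a_j,-w_j)$ preserves $f$, the metric and the flow. We may therefore assume that $a_j>0$ and $m_{ji}\ge\mu>0$ at late times. All estimates below refer to late times, and $c>0$ may decrease from line to line. Define
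$$
A=\sum_ja_j,\qquad S=\|W\|_F,\qquad m_*=\min_{i,j}m_{ji},\qquad \delta_j=\sum_ip_i\big(1-\phi(m_{ji})\big),
$$
$$
D_i=A-u_i=\sum_ja_j\big(1-\phi(m_{ji})\big),\qquad D_*=\max_iD_i,\qquad D=\sum_ip_iD_i=\sum_ja_j\delta_j .
$$
The equations of motion give
$$
\dot a_j=\sum_ip_i-\delta_j,\qquad \dot w_j=a_j\sum_ip_i\phi'(m_{ji})\,y_i\Psi_\theta(x_i),\qquad S\dot S=\sum_{i,j}a_jp_i\phi'(m_{ji})m_{ji}. \tag{B.3}
$$
For $m\ge0$ we use $1-\phi\le\phi'\le2(1-\phi)$ and $1-\phi(m)\asymp e^{-2m}$. Since the backbone is bounded, $m_*\lesssim S$.

**Step 1: the units saturate.** In the original time, $da_j/dt=\sum_i|\ell'(u_i)|\phi(m_{ji})>0$. If $A$ stayed bounded, these derivatives would be bounded below, a contradiction. So $A\to\infty$, and $u_i\ge\phi(\mu)A$ gives $\mathcal L\to0$.

By (B.1), $\phi(\mu)\le\dot a_j\le2$. Hence $\tau\to\infty$, $a_j\asymp\tau$ and $u_i\gtrsim\tau$. Expanding the tail of $\ell$ gives
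$$
U=A-\log\sum_ie^{D_i}+O(e^{-c\tau}),\qquad p_i=\frac{e^{D_i}}{\sum_ke^{D_k}}\big(1+O(e^{-c\tau})\big). \tag{B.4}
$$
In particular, $D\asymp D_*\asymp\tau e^{-2m_*}$.

The ratio $U/\|a\|$ is at most $\sqrt n$. By (B.2) it converges, and $\int^\infty\|\dot H\|^2\,d\tau/\tau<\infty$. Applying Cauchy–Schwarz to the tail of this integral gives $S=o(\tau)$.

By (B.3), $S\dot S\ge\mu D$, so $\int^\tau D=o(\tau^2)$. Since $\delta_j\lesssim D/\tau$, summing over dyadic intervals gives $\int^\tau\delta_j=o(\tau)$. Therefore $a_j=(1+o(1))\tau$.

Now $U=A-D_*+O(1)$, so convergence of $U/\|a\|$ implies convergence of $D_*/\tau$. The limit is zero, because $\int^\tau D=o(\tau^2)$. We conclude that
$$
m_*\to\infty,\qquad U/\|a\|\to\sqrt n. \tag{B.5}
$$

**Step 2: a smoothed margin for the hidden layer.** Set $E=A-U-\log P$. By (B.4), $E$ equals $E_0=\log(P^{-1}\sum_ie^{D_i})$ up to an error $O(e^{-c\tau})$. Convexity gives
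$$
\frac1P\sum_iD_i\le E_0\le\frac{\sum_ie^{D_i}D_i}{\sum_ie^{D_i}}.
$$
Since $m_*\lesssim S=o(\tau)$, we have $D_*\ge e^{-o(\tau)}$. The exponentially small errors are therefore also exponentially small relative to $D_*$. Thus
$$
E\asymp D\asymp\tau e^{-2m_*},\qquad E\le\big(1+O(e^{-c\tau})\big)D .
$$
Define $M$ by $E=\kappa\tau e^{-2M}$, where the constant $\kappa>0$ is small enough that $m_*-O(1)\le M\le m_*-1$.

For $m\ge0$ we have $(1+\phi(m))m\ge2m-1$. As $\phi'=(1-\phi)(1+\phi)$ and $M=o(\tau)$, equation (B.3) gives
$$
S\dot S\ge(2M+1)D\ge2ME. \tag{B.6}
$$
Next,
$$
\dot E=\sum_j\dot a_j(1-\dot a_j)-\|\dot H\|^2,\qquad 1-\dot a_j=\delta_j+O(e^{-c\tau}). \tag{B.7}
$$
It follows that
$$
\dot M=\frac{\|\dot H\|^2}{2E}+\eta,\qquad \eta=\frac1{2\tau}-\frac{\sum_j\dot a_j(1-\dot a_j)}{2E}=O(1/\tau).
$$
Using $\|\dot H\|^2\ge\dot S^2+\|\dot\theta\|^2$ and (B.6), we obtain
$$
\frac d{d\tau}\log\frac MS\ge\frac{\|\dot\theta\|^2}{2EM}+\frac\eta M. \tag{B.8}
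$$

**Step 3: the error $\eta$ is integrable.** Since $M\to\infty$, inequality (B.8) gives $M/S\ge\tau^{-o(1)}$. By (B.6), eventually $\|\dot H\|\ge\dot S\ge\tau^{-1/8}E$. Then (B.7) yields, for some $C\ge1$,
$$
\dot E\le CE/\tau-\tau^{-1/4}E^2 .
$$
Equivalently, $\frac d{d\tau}(\tau^C/E)\ge\tau^{C-1/4}$. Hence $E=O(\tau^{-3/4})$.

It follows that $\delta_j=O(\tau^{-7/4})$, so $\dot a_j=1+O(\tau^{-7/4})$ and $a_j=\tau+O(1)$. Both $D$ and $E$ equal $(1+O(\tau^{-3/4}))P^{-1}\sum_iD_i$. Therefore
$$
\sum_j\dot a_j(1-\dot a_j)=\frac E\tau\big(1+O(\tau^{-3/4})\big),\qquad\eta=O(\tau^{-7/4}).
$$

**Step 4: growth rates.** The ratio $M/S$ is bounded above. So (B.8) now shows that $M/S\to\gamma$ for some $\gamma\in(0,\infty)$, and that $\int^\infty\|\dot\theta\|^2/(2EM)\,d\tau<\infty$. For large $T$, Cauchy–Schwarz and (B.6) give
$$
\|\theta(\tau)-\theta(T)\|^2\le\int_T^\infty\frac{\|\dot\theta\|^2}{2EM}\cdot\int_T^\tau2EM\le\frac{S(\tau)^2}{2}\int_T^\infty\frac{\|\dot\theta\|^2}{2EM}.
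$$
Since $S\to\infty$ and $T$ is arbitrary, $\|\theta\|=o(S)$.

By (B.3) and (B.6), $\dot S\asymp E$. In other words, $e^{2(\gamma+o(1))S}\dot S\asymp\tau$. Integration gives $\gamma S=(1+o(1))\log\tau$, and hence $m_*=(1+o(1))\log\tau$.

Finally, $U=n\tau+O(1)$ and $dt/d\tau=1+e^U$. Thus $t\asymp e^{n\tau}$ and $\log\tau=s+O(1)$. This proves the first three claims.

**Step 5: the units stay together.** By (B.3),
$$
\dot w_j-\dot w_k=a_j\sum_ip_i\big[\phi'(m_{ji})-\phi'(m_{ki})\big]y_i\Psi_\theta(x_i)+(a_j-a_k)\sum_ip_i\phi'(m_{ki})\,y_i\Psi_\theta(x_i).
$$
The inner product of the first term with $w_j-w_k$ is
$$
a_j\sum_ip_i\big[\phi'(m_{ji})-\phi'(m_{ki})\big](m_{ji}-m_{ki}).
$$
This is nonpositive, because $\phi'$ decreases on $[0,\infty)$. The inequality holds however the backbone moves. The second term has norm $O(\delta_k)=O(\tau^{-7/4})$, which is integrable. So $\|w_j-w_k\|$ is bounded. ∎

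### B.3 Proof of Lemma 2

By (B.5), statement 1 implies statements 2 and 3.

Conversely, either of these gives $\gamma_0>\sqrt{n-1}$ such that $u_i\ge\gamma_0\|a\|>0$ for all $i$ at all late times. For statement 3 this follows from (B.2). Cauchy–Schwarz gives, for each $j$,
$$
u_i\le\|a\|\big(\max\{\phi(m_{ji}),0\}^2+n-1\big)^{1/2}.
$$
Hence $\phi(m_{ji})\ge(\gamma_0^2-n+1)^{1/2}>0$, and the flow collapses. Openness follows from statement 3 and continuous dependence on initial conditions. ∎

## Appendix C. A Remez inequality for deep tanh networks

Call a holomorphic function *$q$-valent* if it takes each value at most $q$ times. By Rouché's theorem, it does not matter whether multiplicities are counted. We use two published results.

**Cartwright's theorem** (Cartwright, 1935; Hayman, 1994, Chapter 2). If $G(z)=\sum_kb_kz^k$ is $q$-valent on the unit disc, then $|G(z)|\le C_q(1-|z|)^{-2q}\max_{k\le q}|b_k|$.

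**Uniform finiteness** (van den Dries and Miller, 1994; van den Dries, 1998, Chapter 3). The real field with the exponential and restricted analytic functions, $\mathbb R_{\mathrm{an,exp}}$, is o-minimal. Consequently, the members of any definable family of sets have a uniformly bounded number of connected components.

Below, $\mathbb D(\xi,\rho)$ is an open disc in $\mathbb C$. For subsets of the real line, $|E|$ denotes length.

### C.1 A local inequality

**Lemma 7.** Let $G$ be constant or $q$-valent on $\mathbb D(\xi,\rho)$, where $\xi$ is real. If $E\subset[\xi-\rho/2,\xi+\rho/2]$ has positive length, then
$$
\sup_{\mathbb D(\xi,3\rho/4)}|G|\le C_q\,(\rho/|E|)^q\sup_E|G|.
$$

*Proof.* The constant case is trivial. Otherwise, normalize so that $\xi=0$, $\rho=1$ and $\max_{k\le q}|b_k|=1$. Cartwright's theorem gives $|G|\le C$ on $|z|\le7/8$. Cauchy's estimates give $|G|\ge2^{-q}$ at some point of $|z|=1/2$.

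Write $G=b\,G_0$, where $b$ is the Blaschke product for $\mathbb D(0,7/8)$ formed from the zeros of $G$ in that disc. There are at most $q$ of them. Then $G_0$ has no zeros there, and $|G|\le|G_0|\le C$. Harnack's inequality for $\log(2C/|G_0|)$ gives $|G_0|\ge c_q>0$ on $|z|\le1/2$.

The Blaschke factor with zero $z_k$ has modulus at least $|z-z_k|/2$. Some point of $E$ is at distance at least $|E|/(3q)$ from every zero. At that point, $|G|\ge c_q(|E|/6q)^q$. ∎

### C.2 Proof of Proposition 5

Put $\Theta=1+\|\theta\|$. First restrict the network to a segment in $\Omega$, parametrized by $\xi\in[0,1]$, and extend this parametrization to complex $\xi$. Each $\zeta_\nu$ is an affine function of $(\xi,z_1,\dots,z_{\nu-1})$ with real coefficients of size $O(\Theta)$. All constants below are independent of $\theta$, the segment and $G$.

Call a disc with real center *$\nu$-admissible* if $\zeta_1,\dots,\zeta_\nu$ extend holomorphically to it with $|\operatorname{Im}\zeta|<1$. On such a disc, $z_1,\dots,z_\nu$ and $\zeta_{\nu+1}$ are holomorphic.

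**Step 1: valency and variation.** The function $\tanh$ on the strip $|\operatorname{Im}\zeta|<1$ is definable in $\mathbb R_{\mathrm{an,exp}}$, since there it involves sine and cosine only on a bounded interval. Consider the level sets, in $\nu$-admissible discs, of polynomials of bounded degree in $(\xi,z_1,\dots,z_\nu)$. They belong to one definable family, whose parameters are the disc, the level and all the coefficients. Level sets of a nonconstant holomorphic function are discrete. Hence there is a fixed $q$ such that every such polynomial is constant or $q$-valent on every $\nu$-admissible disc.

In the same way, after enlarging $q$, each $\zeta_\nu$ is constant or takes each value at most $q$ times on $[0,3/2]$. Its range there has length $O(\Theta)$. Integrating the number of preimages over the range gives
$$
\int_0^{3/2}|\zeta_\nu'(\xi)|\,d\xi\le C\Theta. \tag{C.1}
$$

**Step 2: a short chain of discs.** Let $\rho_\nu(\xi)$ be the largest radius, at most $1$, of a $\nu$-admissible disc centered at $\xi\in\mathbb R$. This function is positive and $1$-Lipschitz. We claim that
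$$
I_\nu:=\int_0^1\frac{d\xi}{\rho_\nu(\xi)}\le C\Theta,\qquad\nu=0,\dots,N_0. \tag{C.2}
$$
We have $I_0=1$. Given $\nu$, define
$$
\xi_0=0,\qquad R_k=\rho_\nu(\xi_k),\qquad \xi_{k+1}=\xi_k+R_k/2,
$$
and stop at the first index $K$ with $\xi_K\ge1$. The intervals $J_k=[\xi_k,\xi_{k+1}]$, $k<K$, lie in $[0,3/2]$ and cover $[0,1]$. On $J_k$ we have $R_k/2\le\rho_\nu\le3R_k/2$. Each interval except the last therefore contributes at least $1/3$ to $I_\nu$, so
$$
K\le3I_\nu+1. \tag{C.3}
$$

Let $T_k$ be the variation of $\zeta_{\nu+1}$ on $J_k$. Apply Lemma 7 to $\zeta_{\nu+1}-\zeta_{\nu+1}(\xi_k)$ with $E=J_k$. This function is at most $CT_k$ in modulus on $\mathbb D(\xi_k,3R_k/4)$. By Cauchy's estimate, $|\zeta_{\nu+1}'|\le CT_k/R_k$ on $\mathbb D(\xi_k,5R_k/8)$.

Since $\zeta_{\nu+1}$ is real on the real axis, it follows that $\rho_{\nu+1}\ge cR_k/(1+T_k)$ on $J_k$. By (C.1) and (C.3),
$$
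I_{\nu+1}\le C\sum_{k<K}(1+T_k)\le C(I_\nu+\Theta).
$$
Induction proves (C.2). Each unit adds $O(\Theta)$ to a constant multiple of the previous bound, which is why no higher power of $\Theta$ appears.

**Step 3: propagation.** Use the chain for $\nu=N_0$, so that $K\le C\Theta$. Let $S_k$ be the supremum of $|G|$ on $\mathbb D(\xi_k,3R_k/4)$.

The interval $[\xi_{k+1}-R_k/4,\xi_{k+1}]$ lies within distance $R_k/2$ of $\xi_k$ and within distance $R_{k+1}/2$ of $\xi_{k+1}$. Its length is at least $\max(R_k,R_{k+1})/6$. Lemma 7 therefore gives $S_k\le CS_{k+1}$ and $S_{k+1}\le CS_k$. So any two of the $S_k$ differ by a factor of at most $e^{C\Theta}$.

Let $E\subset[0,1]$ have positive length. Since $\sum_k|J_k|\le3/2$, some $k$ satisfies $|E\cap J_k|\ge|E|R_k/3$. Applying Lemma 7 on that disc gives
$$
\max_{[0,1]}|G|\le e^{C\Theta}|E|^{-q}\sup_E|G|. \tag{C.4}
$$

**Step 4: higher dimensions.** We use the ray argument of Brudnyi and Ganzburg (1973). Let $x_*$ maximize $|G|$ on $\Omega$, and let $E\subset\Omega$ have normalized measure $|E|>0$. Integration in polar coordinates about $x_*$ shows that, on some segment from $x_*$ to the boundary of $\Omega$, the set $E$ occupies a fraction at least $|E|/d$ of the length. Apply (C.4) to that segment. ∎

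## Appendix D. Derivation of the magnification law

We prove Theorem 3. Again take $a_j>0$ and $s=\log\log t$.

**The conformal factor.** By Proposition 4, $h_j-h_k=O(1)$ uniformly on $\Omega$ and at the training inputs. The ratio $f/\|a\|_1$ is a convex combination of the $\phi(h_j)$, so $sF_t$ lies between $\min_jh_j$ and $\max_jh_j$. Hence
$$
h_j(x)=sF_t(x)+O(1). \tag{D.1}
$$
With Proposition 4, this gives $\min_iy_iF_t(x_i)\to1$. In particular, $\Omega$ meets the decision boundary and $r\ge1$. Since $g_t=Z^\top\operatorname{diag}(\phi'(h_j)^2)Z$ and $\phi'(h)\asymp e^{-2|h|}$, equation (D.1) proves (2).

**The remaining factor.** For $k\le r$, let $G_k$ be the sum of the squared $k\times k$ minors of $Z$. Put $G_0=1$ and $G_k^*=\max_\Omega G_k>0$. The quantity $G_k$ is the $k$-th elementary symmetric function of the eigenvalues of $Z^\top Z$. It is therefore comparable to the product of the $k$ largest ones. By (2) and the min–max principle,
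$$
v_t\asymp e^{-2rs|F_t|}\sqrt{G_r},\qquad \lambda_k\asymp e^{-4s|F_t|}\,\frac{G_k}{G_{k-1}}, \tag{D.2}
$$
the second relation holding wherever $G_{k-1}>0$.

Since $\phi'=1-\phi^2$, each $G_k$ is a polynomial of bounded degree in the backbone activations. Its coefficients depend on $W$ and $\theta$, which Proposition 5 allows. Apply that proposition to $E=\{G_k<e^{-\varepsilon s/2}G_k^*\}$. Since $\|\theta\|=o(s)$, it gives
$$
|E|^C\le e^{C(1+\|\theta\|)-\varepsilon s/2}\le e^{-\varepsilon s/4}
$$
for large $t$. The same argument applies to the sums of squared minors of the Jacobian of each backbone layer.

Let $B_t$ be the union of these finitely many sets. Then $|B_t|\le e^{-c_1s}$ for some $c_1>0$. Part (iv) follows. So does part (ii), by (D.2), with $\Lambda_k=G_k^*/G_{k-1}^*$.

**The boundary is not exceptional.** Let $x_0\in\Omega$ lie on the decision boundary. The set $\Omega_\rho=x_0+\rho(\Omega-x_0)$ lies in $\Omega$ for $0<\rho\le1$, and has measure at least $\rho^d$.

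By Proposition 4, the Lipschitz constant of each $h_j$ on $\Omega$ is at most a fixed power of $s$. By (D.1), there is therefore $C_1>0$ such that $s|F_t|=O(1)$ on $\Omega_\rho$ whenever $\rho\le s^{-C_1}$. For these $\rho$,
$$
v_t\gtrsim e^{-\varepsilon s/4}\sqrt{G_r^*}\qquad\text{on }\Omega_\rho\setminus B_t. \tag{D.3}
$$
Take $\rho=s^{-C_1}$. For large $t$, the set $B_t$ covers at most half of $\Omega_\rho$. Thus
$$
e^{-\varepsilon s/4}\sqrt{G_r^*}\lesssim V_t\lesssim\sqrt{G_r^*},\qquad \int_\Omega v_t\gtrsim s^{-C_1d}e^{-\varepsilon s/4}\sqrt{G_r^*}.
$$
With (D.2), these bounds prove part (i) and the first claim of part (iii).

For the second claim, take $\rho=2e^{-c_1s/d}$. Then $|\Omega_\rho|>|B_t|$, so (D.3) applies at some point of $\Omega_\rho$. Any $c<c_1/d$ now works. ∎

To justify the remark on bounded $\theta$, apply Proposition 5 to $G=h_1$ and $E=\{|F_t|\le\delta\}$. At late times, $\max_\Omega|h_1|\ge s/2$ and $\sup_E|h_1|\le2\delta s$. Hence $|E|^C=O(\delta)$.

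## Appendix E. Collapse from initialization

### E.1 Saturation at one time suffices

**Lemma 8.** Given $0<\alpha<\bar\alpha$, there is $M_0=M_0(\alpha,\bar\alpha,n,P)$ with the following property. If at some time $\alpha\le|a_j|\le\bar\alpha$ and $m_{ji}\ge M_0$ for all $i,j$, then the flow collapses.

*Proof.* Start the clock at that time, and take $a_j>0$. Let $\hat a$ solve the fully saturated equation
$$
\frac{d\hat a_j}{dt}=P|\ell'(\hat A)|,\qquad \hat A=\sum_j\hat a_j,\qquad \hat a(0)=a(0).
$$
All its coordinates increase by the same amount, which tends to infinity uniformly over the allowed initial values. Hence $\hat A-\sqrt{n-1}\,\|\hat a\|\to\infty$ uniformly. We can therefore fix $T$ such that
$$
P\ell(\hat A(T))\le\tfrac12\,\ell\big(\sqrt{n-1}\,\|\hat a(T)\|\big).
$$

Set $X=\mathcal L-P\ell(A)$, where $A=\sum_ja_j$. While $t\le T$ and all $m_{ji}>0$, we have $0\le da_j/dt\le P$, so $a\in[\alpha,\bar\alpha+PT]^n$. On this range,
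$$
X\asymp\sum_{i,j}\big(1-\phi(m_{ji})\big),\qquad\|\nabla_aX\|\lesssim X,
$$
with constants depending only on $\alpha,\bar\alpha,n,P,T$. The parameters $(W,\theta)$ perform gradient descent on $X$. Thus $dX/dt\le CX$.

By Grönwall's inequality, $\min_{i,j}m_{ji}\to\infty$ uniformly on $[0,T]$ as $M_0\to\infty$. Consequently $a(T)-\hat a(T)\to0$ and $\mathcal L(T)-P\ell(\hat A(T))\to0$. For large $M_0$, statement 3 of Lemma 2 holds at time $T$. ∎

### E.2 Proof of Theorem 6(a)

Define $P\times P$ matrices by $\Sigma^1_{ik}=\sigma^2x_i\cdot x_k/d$ and $K^1=0$, and then recursively, with $\xi\sim\mathcal N(0,\Sigma^l)$,
$$
Q^l_{ik}=\mathbb E[\phi(\xi_i)\phi(\xi_k)],\qquad \tilde Q^l_{ik}=\mathbb E[\phi'(\xi_i)\phi'(\xi_k)],
$$
$$
\Sigma^{l+1}=\sigma^2Q^l,\qquad K^{l+1}_{ik}=Q^l_{ik}+\sigma^2\tilde Q^l_{ik}K^l_{ik}.
$$
Write $K=K^L$. We use the tangent-kernel theorem in the standard parametrization, applied to the network with outputs $h_1,\dots,h_n$ (Lee et al., 2019, supplementary material; Yang, 2020). It states that, as $N\to\infty$, the initial values $h_j(x_i)$ are tight, and that for every fixed $R$,
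$$
\sup_{\|H-H(0)\|\le R/\sqrt N}\Big|\frac1N\nabla_Hh_j(x_i)\cdot\nabla_Hh_{j'}(x_k)-K_{ik}\mathbf 1_{j=j'}\Big|\longrightarrow0 \tag{E.1}
$$
in probability, where $H=(W,\theta)$.

**Step 1: the kernel is diagonally dominant.** We show that, under either hypothesis of the theorem,
$$
\beta:=\max_i\sum_{k\ne i}\frac{|K_{ik}|}{K_{kk}}<\frac13. \tag{E.2}
$$
For $i\neq k$, let $c_l$ be the correlation of $\xi_i$ and $\xi_k$ under $\Sigma^l$. Pairwise independence of the inputs gives $|c_1|<1$.

*Large depth.* Let $\sigma>1$, and let $\chi$ be a standard Gaussian. The variances evolve by the increasing map $q\mapsto\sigma^2\mathbb E\phi(\sqrt q\chi)^2$. Its ratio to $q$ decreases strictly from $\sigma^2$ to $0$. The variances therefore converge to its unique positive fixed point $q_*$.

Let $b_p(q)$ be the orthonormal Hermite coefficients of $\phi(\sqrt q\,\cdot)$, scaled so that $\sum_pb_p^2=1$. Only odd $p$ occur. Since $\phi$ is nonlinear, $b_1^2\le1-\kappa$ for some $\kappa>0$ over the compact range of the variances. Mehler's formula and Cauchy–Schwarz give
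$$
|c_{l+1}|\le(1-\kappa)|c_l|+\kappa|c_l|^3,
$$
so $c_l\to0$. Thus $Q^l_{ik}\to0$. Gaussian integration by parts gives
$$
\sigma^2\tilde Q^l_{ik}\to\sigma^2\big(\mathbb E\phi'(\sqrt{q_*}\chi)\big)^2=b_1(q_*)^2<1.
$$
Hence $K^l_{ik}\to0$, while $K^{l+1}_{kk}\ge Q^l_{kk}\to q_*/\sigma^2>0$. This proves (E.2) for large $L$.

*Large gain.* Fix $L\ge3$ and let $\sigma\to\infty$. The variances are of order $\sigma^2$. The correlations converge to iterates of $c\mapsto\frac2\pi\arcsin c$, which remain in $(-1,1)$. Since $\phi'$ and $\phi'^2$ are integrable, $\tilde Q^l_{ik}=O(\sigma^{-2})$ for $i\ne k$, and $\tilde Q^l_{kk}\asymp\sigma^{-1}$. So $K_{ik}=O(1)$ and $K_{kk}\gtrsim\sigma^{L-2}$. This proves (E.2) for large $\sigma$.

**Step 2: the limiting early dynamics saturate.** For a fixed readout with nonzero entries, consider
$$
\frac{dm_{ji}}{dt}=|a_j|\sum_ky_iy_kK_{ik}\,|\ell'(u_k)|\,\phi'(m_{jk}),\qquad u_k=\sum_j|a_j|\phi(m_{jk}). \tag{E.3}
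$$
We claim that all $m_{ji}\to\infty$, from any initial values. Fix $j$ and put
$$
e_k(t)=K_{kk}|a_j|\int_0^t|\ell'(u_k)|\,\phi'(m_{jk}),\qquad e_*=\max_ke_k .
$$
Then $|m_{ji}-e_i|\le\beta e_*+C$. Since $|u_i|\le\|a\|_1$, we also have $de_i/dt\asymp e^{-2|m_{ji}|}$. If $e_*$ stayed bounded, these derivatives would be bounded below, so $e_*\to\infty$.

At a maximizing index, $m_{ji}\ge(1-\beta)e_*-C$. Hence $de_*/dt\lesssim e^{-2(1-\beta)e_*}$ almost everywhere. On the other hand, whenever $e_i\le e_*/3$ we have $de_i/dt\gtrsim e^{-2(1/3+\beta)e_*}$. By (E.2), the latter rate exceeds the former once $e_*$ is large.

From then on, $e_i-e_*/3$ increases at rate at least $\frac23\,de_*/dt$ whenever it is nonpositive. It therefore becomes nonnegative and stays so. This gives $m_{ji}\ge(1/3-\beta)e_*-C\to\infty$.

**Step 3: return to finite width.** Fix $\varepsilon>0$. By tightness, with probability at least $1-\varepsilon$, the initial values $(|a_j|,m_{ji})$ lie in a compact set independent of $N$, on which $\alpha\le|a_j|\le\bar\alpha$ for some $\alpha>0$. Take $M_0$ from Lemma 8 for the range $[\alpha/2,2\bar\alpha]$.

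By Step 2, continuity and compactness, there is $T$ such that every solution of (E.3) starting in this set has all $m_{ji}>M_0+1$ at some time in $[0,T]$.

By (1), the actual parameters move by $O(N^{-1/2})$ up to time $T/N$. By (E.1), in the rescaled time $Nt$ the actual margins satisfy (E.3) up to an error that tends to zero uniformly, in probability. The right side of (E.3) is Lipschitz. Grönwall's inequality therefore shows that the hypothesis of Lemma 8 is met with probability at least $1-\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

### E.3 Proof of Theorem 6(b)

By openness, it suffices to treat the stated initial condition. After changing signs, all units start out identical, and by uniqueness they remain so. Denote their common parameters by $(a_1,w_1)$.

Set $v=\alpha w_1$ and use the time $\alpha^2t$. On bounded intervals of this time, as $\alpha\to\infty$, we have $a_1/\alpha\to1$ and $\theta\to\theta_0$. The vector $v$ converges to the solution of
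$$
\frac{dv}{dt}=\sum_i\big|\ell'\big(n\,y_i\,v\cdot\Psi_{\theta_0}(x_i)\big)\big|\,y_i\Psi_{\theta_0}(x_i),\qquad v(0)=0.
$$
This is logistic regression on separable data. Its loss is convex with infimum zero, so it tends to zero. For large $\alpha$, the network therefore reaches $\mathcal L<\log2$, that is, $U>0$.

From then on, (B.2) gives $\gamma_0>0$ such that
$$
n|a_1|\phi(m_{1i})=u_i\ge U\ge\gamma_0\sqrt n\,|a_1|>0 .
$$
Hence $\phi(m_{ji})\ge\gamma_0/\sqrt n$ for all $i,j$, and the flow collapses. ∎
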